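# On the Tightness of Binarized Relaxations in Multi-label MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise MRF with ordered labels can be relaxed to a linear program directly, or after it has been rewritten with binary threshold variables. Kohli et al. (2008) proved that the two relaxations agree if every pairwise term is submodular or supermodular. This leaves out the Potts model and the truncated priors. We determine exactly when the standard relaxation is recovered once the triangle inequalities of binary optimization are added. It is recovered for all unary terms if and only if no pairwise table contains a certain 3×3 pattern, which we call a peak. The peak-free class contains the class of Kohli et al., the Potts model, tree metrics and all convex-then-concave priors. For arbitrary energies we bound the gap by the heights of the peaks. We also compare the two relaxations at every level of the Sherali–Adams hierarchy.

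## 1. Introduction

Stereo, denoising and segmentation are commonly posed as the minimization of an energy with unary and pairwise terms over a finite set of labels. With convex priors (Ishikawa, 2003), and more generally with submodular terms (Schlesinger & Flach, 2006), one minimum cut finds the optimum. Priors that preserve discontinuities are usually not of this kind, and they lead to NP-hard problems.

**Linear Programming Relaxations.** The standard lower bound is the local polytope relaxation, LP-1 (Schlesinger, 1976; Werner, 2007). Kohli et al. (2008) studied a second bound, LP-2, which encodes each label by threshold variables and applies roof duality (Hammer et al., 1984). Their main theorem states that LP-2 equals LP-1 when each pairwise term is submodular or supermodular. The Potts and truncated linear models in their experiments lie outside this class.

Windheuser et al. (2012) later extended multi-label roof duality to higher orders, and Shekhovtsov (2014) placed its partial optimality guarantees in a general framework. Průša and Werner (2013; 2017) showed that LP-1 is as hard as general linear programming, even for the Potts model. One should therefore not expect a single maximum flow to compute it for that model.

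For binary energies, roof duality is the first of a sequence of bounds $C_2\le C_3\le\cdots$ (Boros et al., 1990; Sherali & Adams, 1990). The bound $C_3$ is given by the triangle inequalities, or equivalently by the odd cycle inequalities (Boros et al., 1992). Cycle inequalities on binary projections of the labels are also used for multi-label problems (Sontag & Jaakkola, 2007; Sontag et al., 2012). In that work they are imposed on top of LP-1. We ask when they can replace it.

**Comparing the Relaxations.** Let LP-3 be LP-2 with triangle inequalities added inside each edge of the MRF. Our results are as follows.

- LP-3 equals LP-1 for all unary terms if and only if no pairwise table has a peak. The same condition characterizes when $C_3$ is at least as tight as LP-1 (Theorem 1).
- For any energy with $K$ labels, the gap between LP-1 and LP-3 is at most $2(K-1)$ times the sum of the peak heights of the edges. The linear dependence on $K$ is necessary.
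- The first binary level that reaches LP-1 is 2, 3 or 4, and we identify it for every choice of pairwise terms (Corollary 1). The theorem of Kohli et al. is the case of level 2.
- The Potts model and the usual robust priors have no peaks (Section 5).

The feasible tables of LP-3 are known objects. With uniform marginals they form, up to scaling, the polytope of alternating sign matrices (Behrend & Knight, 2007; Striker, 2009). They are also the mass functions of discrete quasi-copulas (Aguiló et al., 2008; Perrone et al., 2019). In that language, we characterize the costs for which optimal transport over quasi-copulas and over copulas has the same value for all marginals. The closest precedent we know is the Bertino copula, the least copula with a prescribed diagonal (Fredricks & Nelsen, 2002), which is related to the special case of concave priors.

## 2. Energy Minimization

Fix a simple graph $G=(\mathcal V,\mathcal E)$ and labels $\mathcal L=\{1,\dots,K\}$. A labeling $x\in\mathcal L^{\mathcal V}$ has energy

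$$E(x|\theta)=\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{st\in\mathcal E}\theta_{st}(x_s,x_t),$$

where all terms are real. A table is *separable* if it has the form $u(i)+v(j)$.

### 2.1. LP-relaxation

A *signed labeling* $\mu$ consists of real vectors $\mu_s$ and real tables $\mu_{st}$ with

$$\sum_i\mu_s(i)=1,\qquad \sum_j\mu_{st}(i,j)=\mu_s(i),\qquad \sum_i\mu_{st}(i,j)=\mu_t(j).$$

Its cost is $\sum_s\langle\theta_s,\mu_s\rangle+\sum_{st}\langle\theta_{st},\mu_{st}\rangle$. Moving a separable table from an edge into the unary terms does not change this cost.

LP-1 minimizes the cost over signed labelings with nonnegative entries. We use the name of a relaxation also for its optimal value.

### 2.2. The Binarized Energy

For $a=2,\dots,K$ let $z_{s,a}=\mathbf 1\{x_s\ge a\}$, and put $z_{s,1}=1$ and $z_{s,K+1}=0$. Labelings correspond to the binary vectors that satisfy the *hard constraints* $z_{s,a+1}\le z_{s,a}$.

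The indicator of $x_s=i$ is $e_{s,i}=z_{s,i}-z_{s,i+1}$. The energy thus becomes the quadratic polynomial

$$\sum_{s,i}\theta_s(i)\,e_{s,i}+\sum_{st,i,j}\theta_{st}(i,j)\,e_{s,i}e_{t,j}.\tag{1}$$

The coefficient of $z_{s,a}z_{t,b}$ in (1) is

$$D_{ab}\theta_{st}=\theta_{st}(a,b)+\theta_{st}(a-1,b-1)-\theta_{st}(a,b-1)-\theta_{st}(a-1,b).$$

The term $\theta_{st}$ is *submodular* if all these coefficients are nonpositive, and *supermodular* if all are nonnegative.

### 2.3. LP-relaxations of the Binary Problem

A solution of level $r\ge2$ assigns a probability distribution to every set of at most $r$ binary variables. The distributions must agree on common subsets and give probability zero to violations of the hard constraints. The cost is the expectation of (1), taken monomial by monomial. The least cost is $C_r$, and $C_2$ is LP-2.

We define LP-3 by keeping the sets of size at most two together with the triples

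$$\{z_{s,a},\,z_{s,a+1},\,z_{t,b}\},\qquad s,t\text{ adjacent},\quad 2\le a<K,\quad 2\le b\le K.\tag{2}$$

Thus $\text{LP-2}\le\text{LP-3}\le C_3$.

## 3. Comparing Binary and Multi-label Relaxations

### 3.1. Converting Binary Solutions Into Signed Labelings

A *ray* of a table is an initial or final segment of a row or a column, possibly the whole of it. A *corner block* is the product of an initial or final segment of rows with an initial or final segment of columns.

Given a binary solution, define $\mu_s(i)=\mathbb E\,e_{s,i}$ and $\mu_{st}(i,j)=\mathbb E\,e_{s,i}e_{t,j}$, again monomial by monomial.

**Statement 1.** *This $\mu$ is a signed labeling of the same cost. The solutions of LP-2 give exactly the signed labelings with $\mu_s\ge0$ and nonnegative sums over all corner blocks. The solutions of LP-3 give exactly those with $\mu_s\ge 0$ and nonnegative sums over all rays.*

*Proof.* The first claim follows from $\sum_i e_{s,i}=1$ and (1).

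By telescoping, the four probabilities of the pair $z_{s,a},z_{t,b}$ are the sums of $\mu_{st}$ over the four corner blocks cut out by $a$ and $b$. The three allowed states of the pair $z_{s,a},z_{s,a+1}$ have as probabilities the sums of $\mu_s$ over $i<a$, $i=a$ and $i>a$. Conversely, if $\mu_s\ge0$ and the corner block sums are nonnegative, these formulas define a solution of LP-2 that maps to $\mu$. All other pairs can be given product distributions.

A triple (2) has six allowed states. Their probabilities must be the sums of $\mu_{st}$ over the blocks

$$\{i<a,\ i=a,\ i>a\}\times\{j<b,\ j\ge b\},$$

and these sums have the correct pair marginals. Four of the blocks are corner blocks, and two are rays in row $a$. Exchanging $s$ and $t$ gives the rays in columns. Finally, rays in the first or last row or column are corner blocks, and every corner block is a disjoint union of rays. □

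In particular, $\text{LP-2}\le\text{LP-3}\le\text{LP-1}$.

### 3.2. Peaks and Routes

For a $K\times K$ table $f$, put

$$\Delta(i,j;k,l)=f(i,j)+f(k,l)-f(i,l)-f(k,j).$$

Rows $k<i<k'$ and columns $l<j<l'$ form a *peak* with centre $(i,j)$ if the four numbers

$$\Delta(i,j;k,l),\quad\Delta(i,j;k,l'),\quad\Delta(i,j;k',l),\quad\Delta(i,j;k',l')\tag{3}$$

are all positive. Equivalently, after a separable table is subtracted, this submatrix has the form

$$\begin{pmatrix}+&0&+\\0&0&0\\+&0&+\end{pmatrix}.$$

The *height* of the peak is the least of the numbers (3). Let $h(f)$ be the largest height of a peak, with $h(f)=0$ if $f$ is *peak-free*. Adding a separable table, transposing, or reversing the order of the rows or columns leaves $h(f)$ unchanged.

Submodular tables are peak-free because the first number in (3) is nonpositive. Supermodular tables are peak-free because the second is.

Write $I(a,b)$ for the set of integers between $a$ and $b$, inclusive, in either order. Since $\Delta$ vanishes when two rows or two columns coincide, we have:

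**(P)** If $i\in I(k,k')$ and $j\in I(l,l')$, then one of the numbers (3) is at most $h(f)$.

Now let $f\ge0$ have a zero in every row and every column. Fix $\rho$ and $\gamma$ with $f(i,\rho(i))=0$ and $f(\gamma(j),j)=0$ for all $i,j$. A *route* with $m\ge0$ *corners* is a sequence

$$R=(i_0;\ c_1,\dots,c_m;\ j_{m+1}),\qquad c_p=(i_p,j_p),$$

such that for $p=1,\dots,m$,

$$i_p\in I(\gamma(j_p),\,i_{p-1}),\qquad j_p\in I(\rho(i_p),\,j_{p+1}).\tag{4}$$

The route starts in the cell $(i_0,j_1)$ and *ends* in $(i_m,j_{m+1})$. It alternates between moving along a column towards the chosen zero and moving along a row away from the chosen zero. Steps of length zero and repeated cells are allowed. The weight of the route is

$$w_f(R)=\sum_{p=0}^m f(i_p,j_{p+1})-\sum_{p=1}^m f(i_p,j_p).$$

The next lemma is the main step. It turns the local condition (P) into a bound for routes of any length.

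**Lemma 1.** *Every route with $m$ corners has weight at least $-2m\,h(f)$.*

*Proof.* Put $h=h(f)$. Take a counterexample with the fewest corners, and let $w$ be its weight. Then $m\ge1$, since $f\ge0$. By minimality:

**(M)** Any one or two routes with $m-1$ corners in total have total weight greater than $w+2h$.

Abbreviate $\gamma_p=\gamma(j_p)$, $\rho_p=\rho(i_p)$ and $\Delta_p(k,l)=\Delta(i_p,j_p;k,l)$.

*Step 1: removing a corner.* Call a column $l$ *admissible at $p$* if $p=1$ or $j_{p-1}\in I(\rho_{p-1},l)$. Call a row $k$ *admissible at $p$* if $p=m$ or $i_{p+1}\in I(\gamma_{p+1},k)$. These are the conditions under which

$$R^-(l)=(i_0;c_1,\dots,c_{p-1};l),\qquad R^+(k)=(k;c_{p+1},\dots,c_m;j_{m+1})$$

are routes. Column $j_p$ and row $i_p$ are admissible. There are four ways to remove $c_p$, and (M) applies to each.

(a) The routes $R^-(j_p)$ and $R^+(i_p)$ have total weight $w+f(c_p)$. So $f(c_p)>2h$. It follows that $i_p\ne\gamma_p$, $j_p\ne\rho_p$ and $\Delta_p(\gamma_p,\rho_p)>h$.

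(b) If column $\rho_p$ is admissible, then $R^-(\rho_p)$ and $R^+(i_p)$ have total weight $w+\Delta_p(i_{p-1},\rho_p)$. So $\Delta_p(i_{p-1},\rho_p)>h$.

(c) If row $\gamma_p$ is admissible, then $R^-(j_p)$ and $R^+(\gamma_p)$ have total weight $w+\Delta_p(\gamma_p,j_{p+1})$. So $\Delta_p(\gamma_p,j_{p+1})>h$.

(d) If row $i_{p-1}$ and column $j_{p+1}$ are both admissible, then deleting $c_p$ leaves a route of weight $w+\Delta_p(i_{p-1},j_{p+1})$. So $\Delta_p(i_{p-1},j_{p+1})>h$.

Consider the assertion

$$(S_p):\qquad \Delta_p(i_{p-1},\rho_p)>h\quad\text{and column }j_{p+1}\text{ is admissible at }p.$$

All columns are admissible at $1$, so $(S_1)$ holds by (b). We show that $(S_p)$ implies both $p<m$ and $(S_{p+1})$. This is a contradiction.

*Step 2: locating the next corner.* Assume $(S_p)$, and let $k$ be either of the rows $\gamma_p,i_{p-1}$. By (a) and $(S_p)$ we have $\Delta_p(k,\rho_p)>h$. If $k$ is admissible at $p$, then (c) or (d) also gives $\Delta_p(k,j_{p+1})>h$. By (4) and (P), the two rows cannot both be admissible. In particular $p<m$.

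Let $k$ now denote an inadmissible one of the two rows, and $\bar k$ the other. Reversing the rows or columns if necessary, assume that $\gamma_{p+1}<i_{p+1}$ and $\rho_p<j_p$. Then a row is admissible at $p$ exactly when it is at least $i_{p+1}$. A column is admissible at $p+1$ exactly when it is at least $j_p$. From (4) we get

$$k<i_{p+1}\le i_p\le\bar k,\qquad \rho_p<j_p\le j_{p+1}.\tag{5}$$

So $\bar k$ is admissible, and both $\Delta_p(\bar k,\rho_p)$ and $\Delta_p(\bar k,j_{p+1})$ exceed $h$. Applying (P) at $c_p$ with rows $i_{p+1},\bar k$ and columns $\rho_p,j_{p+1}$ gives

$$\min\{\Delta_p(i_{p+1},j_{p+1}),\ \Delta_p(i_{p+1},\rho_p)\}\le h.\tag{6}$$

*Step 3: consequences of a failure of $(S_{p+1})$.* Suppose that $(S_{p+1})$ is false. We claim that

$$j_p\in I(\rho_{p+1},j_{p+2}),\tag{7}$$

$$f(c_{p+1})-f(i_p,j_{p+1})-f(i_{p+1},\rho_p)\le h.\tag{8}$$

First suppose that $\Delta_{p+1}(i_p,\rho_{p+1})\le h$. This number is at least $f(c_{p+1})-f(i_p,j_{p+1})$, so (8) holds. By (b), column $\rho_{p+1}$ is not admissible at $p+1$. With (4) this gives $\rho_{p+1}<j_p\le j_{p+1}\le j_{p+2}$, and hence (7).

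Otherwise column $j_{p+2}$ is not admissible at $p+1$. With (4) this gives $j_{p+2}<j_p\le j_{p+1}\le\rho_{p+1}$, and hence (7). Moreover $j_{p+1}\in I(\rho_p,\rho_{p+1})$, so (P) applies at $c_{p+1}$ with rows $\gamma_{p+1},i_p$ and columns $\rho_p,\rho_{p+1}$. Each of the four resulting numbers is at least the left side of (8), because $f\ge0$ and $f(\gamma_{p+1},j_{p+1})=f(i_{p+1},\rho_{p+1})=0$. This proves (8).

*Step 4: merging two corners.* The left side of (8) equals $\Delta_p(i_{p+1},j_{p+1})-\Delta_p(i_{p+1},\rho_p)$. Together with (6), this gives

$$\Delta_p(i_{p+1},j_{p+1})\le2h.$$

Replace $c_p$ and $c_{p+1}$ by the single corner $(i_{p+1},j_p)$. The new corner satisfies (4), by (5) and (7). The conditions at the other corners are unchanged. We obtain a route with $m-1$ corners and weight $w+\Delta_p(i_{p+1},j_{p+1})\le w+2h$, contrary to (M). Hence $(S_{p+1})$ holds. □

**Lemma 2.** *Let $f\ge0$ be any $K\times K$ table. Let $\mu$ be a real table with total sum $1$ and nonnegative sums over all rays. Then $\langle f,\mu\rangle\ge-2(K-1)h(f)$.*

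*Proof.* Subtract the row minima from $f$, and then the column minima. This preserves $h=h(f)$ and does not increase $\langle f,\mu\rangle$. So we may assume that $\rho$ and $\gamma$ exist.

If a route has $j_{p+1}=j_p$ for some $1\le p\le m$, we can delete $c_p$ without changing the weight. The result is a route, because $I(\gamma(j_p),i_p)\subseteq I(\gamma(j_p),i_{p-1})$. After all such deletions, Lemma 1 gives

$$w_f(R)\ge-2h\sum_{p=1}^m|j_{p+1}-j_p|.$$

Put $\psi(i,j)=|j-\rho(i)|$ and $g=f+2h\psi$. By (4),

$$w_\psi(R)=\psi(i_0,j_1)+\sum_{p=1}^m|j_{p+1}-j_p|.$$

Hence $w_g(R)\ge0$ for every route $R$.

Let $\alpha(i,j)$ be the infimum of $w_g$ over the routes that end in $(i,j)$, and let $\beta=g-\alpha$. Then $\alpha\ge0$. The route with no corners shows that $\beta\ge0$. A route that ends in $(i,j)$ can be extended in two ways.

- If $k\in I(\gamma(j),i)$, append the corner $(k,j)$ and the final column $j$. The weight is unchanged, so $\alpha(k,j)\le\alpha(i,j)$.
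- If $j\in I(\rho(i),l)$, append the corner $(i,j)$ and the final column $l$. The weight changes by $g(i,l)-g(i,j)$, so $\beta(i,j)\le\beta(i,l)$.

Thus column $j$ of $\alpha$ is nonnegative and nondecreasing in both directions away from $\gamma(j)$. It is therefore a nonnegative combination of indicators of rays. The same holds for each row of $\beta$. It follows that $\langle g,\mu\rangle\ge0$.

Row $i$ of $\psi$ is a sum of $K-1$ indicators of rays. The sum of $\mu$ over each of these rays is at most its sum over row $i$, since the rest of the row is also a ray. So $\langle\psi,\mu\rangle\le K-1$, and the lemma follows. □

### 3.3. When the Relaxations Coincide

**Theorem 1.** *Every pairwise energy satisfies*

$$0\ \le\ \text{LP-1}-\text{LP-3}\ \le\ 2(K-1)\sum_{st\in\mathcal E}h(\theta_{st}).\tag{9}$$

*For a fixed graph and fixed pairwise terms, the following are equivalent.*

1. *Every pairwise term is peak-free.*
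2. *For all unary terms, LP-1 and LP-3 have the same value and the same set of optimal node marginals $(\mu_s)_{s\in\mathcal V}$.*
3. *For all unary terms, $C_3\ge\text{LP-1}$.*

*If some term has a peak of height $h$, then there are unary terms for which $C_3\le\text{LP-1}-h/3$.*

*Proof.* Let the signed labeling $\mu$ come from a solution of LP-3. For each edge, let $\pi_{st}$ minimize $\langle\theta_{st},\cdot\rangle$ over nonnegative tables with marginals $\mu_s$ and $\mu_t$. By duality for the transportation problem, we can subtract a separable table from $\theta_{st}$ to get $f\ge0$ with $\langle f,\pi_{st}\rangle=0$. By Statement 1 and Lemma 2,

$$\langle\theta_{st},\mu_{st}-\pi_{st}\rangle=\langle f,\mu_{st}\rangle\ge-2(K-1)h(\theta_{st}).$$

Replacing each $\mu_{st}$ by $\pi_{st}$ gives a solution of LP-1. This proves (9).

If all terms are peak-free, this replacement maps optimal solutions of LP-3 to optimal solutions of LP-1 with the same node marginals. Conversely, every optimal solution of LP-1 is then optimal for LP-3. So 1 implies 2. Also 2 implies 3, because $C_3\ge\text{LP-3}$.

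It remains to prove the last assertion, which shows that 3 implies 1. By choosing the unary terms, we may add any separable table to each edge and take the energy to be the sum of the modified edge terms.

Let $\theta_{st}$ have a peak of height $h$ on rows $k<i<k'$ and columns $l<j<l'$. Replace $\theta_{st}(a,b)$ by

$$\Delta(i,j;a,b)+h\big(\mathbf 1\{a=i\}+\mathbf 1\{b=j\}-1\big)+M\big(\mathbf 1\{a\notin\{k,i,k'\}\}+\mathbf 1\{b\notin\{l,j,l'\}\}\big).$$

For large $M$ this table is nonnegative. It equals $h$ at $(i,j)$ and vanishes at $(k,j)$, $(k',j)$, $(i,l)$ and $(i,l')$. Every other edge $uv$ has an endpoint $v\notin\{s,t\}$. Replace its term by

$$\theta_{uv}(a,b)-\theta_{uv}(a,1)+M\,\mathbf 1\{b\ne1\},\tag{10}$$

which is nonnegative for large $M$ and vanishes when $x_v=1$. Now $\text{LP-1}\ge0$.

Let $x^0$ take the value $(i,j)$ on $(s,t)$, and let $x^1,\dots,x^4$ take the four other values listed above. All five labelings give label 1 to the remaining nodes. Consider the signed measure with mass $-1/3$ on $x^0$ and mass $1/3$ on each of the others. On the edge $st$, this is the smallest alternating sign matrix with a negative entry, divided by 3.

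A binary variable distinguishes $x^0$ from at most one of $x^1,\dots,x^4$. So on any three binary variables, one of these four labelings agrees with $x^0$ and cancels its negative mass. The marginals therefore form a solution of level 3. Its cost is $-h/3$. □

The factor in (9) must grow linearly with $K$. Let $K=2n+1$, and index the labels by $-n,\dots,n$. Put $A(i,j)=(-1)^{n+i+j}$ for $|i|+|j|\le n$, and $A(i,j)=0$ elsewhere. The table $A/K$ has total sum 1 and nonnegative ray sums. Take a single edge with zero unary terms, and let $\theta_{st}$ be the indicator of the $n^2$ negative entries of $A$. Then $h(\theta_{st})\le2$ and $\text{LP-1}=0$, whereas $\text{LP-3}\le-(K-1)^2/(4K)$.

**Corollary 1.** *Fix a graph and its pairwise terms. The least $r\ge2$ such that $C_r\ge\text{LP-1}$ for all unary terms is*

- *2, if every term is submodular or supermodular;*
- *3, if this fails but every term is peak-free;*
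- *4, if some term has a peak.*

*Proof.* The product $e_{s,i}e_{t,j}$ depends on at most four binary variables and is nonnegative when the hard constraints hold. So a solution of level 4 has $\mu_{st}\ge0$, and $C_4\ge\text{LP-1}$. Level 3 is settled by Theorem 1. The first case is Theorem 1 of Kohli et al. (2008).

It remains to check the elementary converse of that case. Suppose the numbers $D_{ab}\theta_{st}$ take both signs. Let $\mu_s$ and $\mu_t$ each give mass $1/2$ to the labels $1$ and $K$. The cost of the edge is a constant plus $\sum_{a,b}(D_{ab}\theta_{st})\,y_{ab}$, where $y_{ab}=\mathbb E\,z_{s,a}z_{t,b}$.

In LP-2 the $y_{ab}$ range independently over $[0,1/2]$. In LP-1 they all equal $\mu_{st}(K,K)$. So with these marginals LP-2 has a strictly smaller minimum. Subtract optimal transportation potentials from $\theta_{st}$, and treat the other edges as in (10). Then $\text{LP-2}<0\le\text{LP-1}$. □

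There is also a mapping between dual solutions. A dual solution of LP-1 writes the energy as a constant plus nonnegative terms. If the pairwise terms are peak-free, the proof of Lemma 2 splits each of them into rays. The indicator of a ray is a product of at most three binary literals. The same lower bound is therefore certified by a nonnegative combination of such products, that is, by a cubic posiform.

## 4. Enhanced Relaxations

Let $L_r$ be the relaxation with consistent distributions on all sets of at most $r$ multi-label variables, so that $L_2$ is LP-1. The comparison in Corollary 1 continues to higher levels. There, however, restricting to submodular and supermodular terms no longer helps.

**Theorem 2.** *For every pairwise energy and every $r\ge2$, we have $C_r\le L_r\le C_{2r}$. For every $r\ge2$ there is a three-label energy with $C_{2r-1}<L_r$. For $r\ge3$ this energy can be chosen so that every pairwise term is submodular or supermodular.*

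*Proof.* Any $r$ binary variables belong to at most $r$ nodes, so $C_r\le L_r$. Given a solution of level $2r$ and a set $S$ of at most $r$ nodes, put $\mu_S(x_S)=\mathbb E\prod_{s\in S}e_{s,x_s}$. The product depends on at most $2r$ binary variables, so $\mu_S\ge0$. These distributions are consistent because $\sum_i e_{s,i}=1$, and they have the same cost by (1). So $L_r\le C_{2r}$.

On $r$ nodes with three labels, take the pairwise energy

$$E(x)=\Big(\sum_s\mathbf 1\{x_s\ne2\}-1\Big)^2.$$

Then $L_r=0$. Give mass $-1/(2r-1)$ to $x^0=(2,\dots,2)$, and mass $1/(2r-1)$ to each of the $2r$ labelings that differ from $x^0$ at one node. A binary variable distinguishes $x^0$ from just one of them. As in Theorem 1, we obtain a solution of level $2r-1$. Its cost is $-1/(2r-1)$.

For the last assertion, write each pairwise term as $f+g$ with $g(a,b)=\lambda ab$. For large $\lambda$, the table $f$ is submodular and $g$ is supermodular. For each edge $st$, add a new node $v$ and replace $\theta_{st}$ by

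$$f(x_s,x_t)+g(x_s,x_v)+M|x_v-x_t|.\tag{11}$$

The last term is submodular. For large $M$, the sum (11) is at least $\theta_{st}(x_s,x_t)$, with equality when $x_v=x_t$. When $r\ge3$ the nodes $s,t,v$ have a joint distribution, so $L_r\ge0$ still holds. Extend the signed measure by $x_v=x_t$. The new binary variables copy old ones, so the solution of level $2r-1$ remains feasible and keeps its cost. □

## 5. Results for Vision Models

We now check the condition of Theorem 1 for common pairwise terms. Different edges may use different models and arbitrary nonnegative weights.

**Potts Model.** Up to a constant, a Potts table is nonpositive and has at most one nonzero entry in each row and column. In any 3×3 submatrix with centre $(i,j)$, there is then an outer row $k$ with $f(k,j)=0$ and an outer column $l$ with $f(i,l)=0$. For these, $\Delta(i,j;k,l)\le0$. So LP-3 equals LP-1 for every ordering of the labels, even if each node uses its own.

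By contrast, take one edge with cost $\mathbf 1\{x_s\ne x_t\}$ and zero unary terms. The marginals in the proof of Corollary 1 give $\text{LP-2}\le2-K$, although $\text{LP-1}=0$.

**Robust Priors.** A sequence is *unimodal* if it is first nondecreasing and then nonincreasing. Monotone sequences are included.

**Statement 2.** *Let $f(i,j)=V(|i-j|)$, where the increments $\sigma(d)=V(d+1)-V(d)$, $d\ge0$, are nonnegative and unimodal. Then $f$ is peak-free.*

*Proof.* Suppose that rows $k<i<k'$ and columns $l<j<l'$ form a peak. By transposition, assume $d=j-i\ge0$. Put $q=l'-j$ and $\varphi(n)=V(|n+q|)-V(|n|)$. Then $\Delta(i,j;a,l')=\varphi(j-a)-\varphi(d)$. The peak thus gives $n_1<d<n_2$ with

$$\varphi(n_1)>\varphi(d)\ge0,\qquad \varphi(n_2)>\varphi(d).\tag{12}$$

For $n\le-q$ we have $\varphi(n)\le0$, so $n_1>-q$. For $-q\le n<0$,

$$\varphi(n+1)-\varphi(n)=\sigma(n+q)+\sigma(-n-1)\ge0.$$

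For $n\ge0$ this difference is $\sigma(n+q)-\sigma(n)$. Suppose it is negative at some $n$. Then $n+q$ lies in the nonincreasing part of $\sigma$. For $n'>n$, either $n'$ also lies in that part, or $\sigma(n')\ge\sigma(n)>\sigma(n+q)\ge\sigma(n'+q)$. In both cases the difference at $n'$ is nonpositive.

So on $[-q,\infty)$ the function $\varphi$ never rises after a fall. This contradicts (12). □

Statement 2 covers every truncation $\min(V,T)$ of a nondecreasing convex $V$, including the truncated linear and truncated quadratic models. It also covers $|i-j|^p$ for every $p>0$, and the Huber, Lorentzian, Geman–McClure and Tukey penalties.

Every bound on the integrality gap of LP-1 for these models now holds for $C_3$ of the binarized energy. With nonnegative unary terms, for example, the gap is at most 2 for the Potts model (Kleinberg & Tardos, 2002). It is at most $2+\sqrt2$ for the truncated linear model (Chekuri et al., 2005).

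**Tree and Cyclic Metrics.** Let the labels appear in order around one face of a connected planar graph with nonnegative edge lengths, and let $f$ be the shortest-path distance. For $k<i\le j<l'$, shortest paths from $k$ to $j$ and from $i$ to $l'$ must meet. Exchanging their ends gives $\Delta(i,j;k,l')\le0$. The case $i\ge j$ is symmetric, so $f$ is peak-free. This includes the cyclic distance between orientations, and all tree metrics with the labels in depth-first order.

**Choice of Ordering.** An ordering that makes all terms submodular can be found in polynomial time when one exists (Schlesinger, 2007). For the larger class this is unlikely to be possible.

**Statement 3.** *It is NP-complete to decide whether the labels at each node can be ordered so that all terms are peak-free, even for $K=3$.*

*Proof.* Given the orderings, we can inspect all 3×3 submatrices in polynomial time. For hardness, put $\mathbf 1\{x_s=x_t\}$ on every edge. If the endpoints have the same middle label, all four numbers (3) are at least 1. If their middle labels are $a\ne b$, then one of the four is $\Delta(a,b;b,a)=-2$. So suitable orderings exist exactly when $G$ is 3-colourable. □

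## 6. Conclusions

We have determined how much binary consistency is needed to recover the standard relaxation of a multi-label MRF. Pairs suffice exactly for the class of Kohli et al. (2008). Triples suffice exactly for peak-free terms, which include the usual discontinuity-preserving priors. Sets of four always suffice. These results concern tightness: we do not give a faster solver for LP-1 or a new rule for fixing labels. It remains open whether terms of higher order admit a similar description by forbidden subarrays.
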